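# Weakly Coupled Restless Bandits: Limits of Exploration in Time and Magnitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Moran and Niño-Mora learn a system of $N$ weakly coupled bandit processes by running it until every state-action pair has been used by a prescribed fraction of the processes. They bound the probability of an estimation error by $e^{-CN}$. We determine how the length of this phase and the exponent $C$ depend, in the worst case, on the number $n$ of states. We assume integer constraint coefficients and a feasible action in every configuration. One policy, which ignores the transition kernel, then explores in optimal time for large $N$ and needs at most $2^n$ slots.

For identical processes with positive transition probabilities at least $1/4$, whose states take their constraint coefficients from a fixed finite catalogue, we prove a dichotomy. If no action needs a state of another kind to satisfy the constraints, then $n$ slots suffice and $1/C\le 2^{O(n\log n)}$. For every other catalogue, the worst case is $2^{(1+o(1))n}$ slots and $1/C=2^{2^{(1+o(1))n}}$, even for processes that regenerate with probability at least $1/2$ in every slot. With two actions, one constraint and deterministic transitions, every learner can be made to lose $1/8$ per process and slot over a horizon of $2^{(1-o(1))n}$ slots, at every scale. Finally, if the prescribed fractions are part of the input, it is undecidable whether the phase can end, even for Whittle's classical restless bandit.

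## I. Introduction

### A. Overview and Motivation

A restless multi-armed bandit (RMAB) consists of many two-action Markov decision processes (MDPs), a fixed number of which are activated in each time slot [Whi88]. Weakly coupled MDPs [AM08] allow more actions and general linear constraints. Fu, Moran and Niño-Mora [FMN24] study such systems with unknown transition kernels and rewards, under the name *weakly coupled gangs* (WCGs).

Their idea is that the number $N$ of processes, the *magnitude dimension*, can replace time as a source of data. Their algorithms explore until a time $T^*$ by which every state-action (SA) pair has been used by a prescribed fraction of the population. They assume that some policy reaches every pair, and they bound the error probability by $e^{-CN}$ once $N$ is large enough. These are statements about a fixed system. They give no general bound on $T^*$, on $C$, or on the required population, although $T^*$ is expected there to be small in typical cases.

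We ask how far these results can be made quantitative. Under Whittle's constraint, a large population performs a breadth-first search of its $n$ states. A general constraint may allow an action only while another process occupies a suitable state, as when one battery can charge only while another discharges. We show that any dependence of this kind makes the worst-case exploration time essentially as long as it can be.

### B. Results

We assume throughout that the constraints have integer coefficients and can be met in every configuration. The paper contains:

1. an exact description of the shortest exploration time, and a policy that attains it for large $N$ without knowing the kernel;
2. a dichotomy for the worst-case time, population and error exponent, with a related regret bound;
3. an undecidability theorem for the stopping rule with prescribed fractions.

#### 1) Time-optimal exploration

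The states that can be occupied in successive slots form the orbit of a monotone map on sets. Theorem 1 shows that a single policy follows this orbit with high probability. It gives explicit values for the three quantities left unspecified in [FMN24].

#### 2) A dichotomy in time and magnitude

Consider one gang whose states take their constraint coefficients from a fixed finite catalogue, and whose positive transition probabilities are at least $1/4$. Call the catalogue *autonomous* if every usable action can be balanced by processes in states of the same kind. Theorem 2 and Corollary 1 give the following worst-case costs of estimating all reachable pairs to accuracy $1/5$.

| Catalogue | Slots needed as $N\to\infty$ | Population needed, and $1/C$ |
|---|---|---|
| autonomous | at most $n$ | at most $2^{O(n\log n)}$ |
| any other | $2^{(1+o(1))n}$ | $2^{2^{(1+o(1))n}}$ |

The entries of the last row are both upper and lower bounds. Theorem 3 shows that the exponential delay can also cost reward, at every scale of the system.

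#### 3) Prescribed fractions

Whittle's constraint is autonomous, so small enough fractions are reached quickly. For arbitrary rational fractions, Theorem 4 shows that no computable function of the instance bounds the smallest achievable finite $T^*$. This holds for a classical RMAB with deterministic transitions.

Section II sets up the model. Sections III–V state the results, and Section VI concludes. The proofs occupy the appendices.

### C. Relations to the Literature

With known kernels, exponentially small optimality gaps have been proved under non-degeneracy conditions [GGY23, HXCW24]; see also [FMN26] on exponential convergence in probability. Wu, Zurek, Wang and Xie [WZWX26] obtain polynomial sample complexity for weakly coupled MDPs. They sample from a generative model, so exploration does not arise. Barnea, Levy and Mansour [BLM26] study the trade-off between time and population in reward-free exploration by *uncoupled* agents. Polynomially many agents suffice when there are as many phases as steps in the horizon. With fewer phases, their lower bound on the population is singly exponential.

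Large bounds of a similar kind occur in the verification of populations, where tracking only the set of occupied states is a standard device [Esp14]. Round-based shared-memory protocols can need exponentially many rounds and processes [BMSW22]. Doubly exponential bounds are known for Petri nets [Lip76] and for populations that all receive the same action and move adversarially [BDG+19]. These results concern other forms of interaction, and they do not classify linear constraints.

The closest construction is that of Enciso and Just [EJ07]. For every $c<2$ they build monotone Boolean networks of bounded degree with period at least $c^n$. We borrow their idea of a counter on a circular tape, written in a constant-weight code. Their gates may be wired freely. Ours must all read the same single bit, namely whether one state is occupied, and this restriction is what lets the construction work for every non-autonomous catalogue. To align the gates we use a synchronizing prefix, an idea due to Gilbert [Gil60].

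The first step of Theorem 4 follows Balaji et al. [BKN+19], who simulate counter programs by piecewise linear circuits and then eliminate subtraction. Their conclusion is EXPTIME-completeness for finite-horizon MDPs. We add a primal-dual system that tolerates errors uniformly in time, and we enforce it with one activation budget.

## II. The Problem

We write $[I]=\{1,\dots,I\}$ and number the slots from $0$. Inequalities and minima of vectors are coordinatewise.

### A. System Model

There are $I$ gangs. The processes of gang $i$ have a finite state space $S_i$ and a finite action set $A_i$. We take the $S_i$ disjoint, write $S$ for their union, and write $E$ for the set of SA pairs. Put $n=|S|$ and $m=|E|$.

A process using the pair $(s,a)$ moves to $s'$ with probability $p(s,a,s')$. It also receives a random reward in $[0,1]$ whose law depends only on $(s,a)$. Given the pairs used, all these draws are independent of each other and of the past. Let $p_{\min}$ be the smallest positive transition probability.

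Each pair $e$ has a vector $f(e)\in\mathbb Z^L$ whose entries are at most $F\ge1$ in absolute value. A vector $y\in\mathbb R_{\ge0}^E$ is *balanced* if

$$\sum_{e\in E}y(e)f_\ell(e)=0\qquad\text{for all }\ell\in[L].\tag{1}$$

Any fixed subset of these equalities may be replaced by $\le 0$. In every slot, the vector that counts the processes using each pair must be balanced.

Initially $hx^0(s)$ processes are in state $s$, where $x^0$ is a fixed nonnegative integer vector and $h\ge1$ is the integer scaling parameter. Put $N_i^0=\sum_{s\in S_i}x^0(s)\ge1$, $N^0=\sum_iN_i^0$ and $N=hN^0$.

A *policy* may be randomized, may use the whole history, and may depend on the kernel and the reward laws. An *online* policy does not know the kernel or the reward laws. Since it cannot predict where the processes will go, we impose the following condition.

**Non-Blocking Condition:** *When $h=1$, every placement of the processes in states of their gangs admits a balanced choice of actions.*

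The condition holds if every state has an action with $f=0$. It also holds for Whittle's constraint, which activates exactly $hM$ processes for an integer $0\le M\le N^0$ and corresponds to $f(s,a)=N^0a-M$.

### B. The Exploration Phase

Let $Z_e(t)$ be the fraction of the processes that use $e$ in slot $t$. Given thresholds $\bar\epsilon_e\in(0,1)$, the stopping time of [FMN24] is

$$T^*=\inf\Bigl\{T:\ \max_{t\le T}Z_e(t)>\bar\epsilon_e\ \text{ for all }e\in E\Bigr\}.$$

Call $e$ *explorable* if some policy, for some $h$, uses it with positive probability. Let $\tau(e)$ be the earliest slot in which this can happen. The *exploration time* $\tau$ is the maximum of $\tau(e)$ over the explorable pairs. Thus $T^*\ge\tau$ almost surely, for all thresholds, policies and scales.

## III. Exploration in Two Dimensions

### A. A Time-Optimal Policy

Let $U\subseteq S$ meet every $S_i$. Let $Y(U)$ be the polytope of balanced vectors that vanish on pairs with state outside $U$ and give total mass $N_i^0$ to each gang $i$. Define

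$$E(U)=\{e:\ y(e)>0\text{ for some }y\in Y(U)\}.$$

Every $s\in U$ has an action $a$ with $(s,a)\in E(U)$. To see this, place all processes of its gang at $s$, place the others anywhere in $U$, and apply the Non-Blocking Condition. Now set

$$U_0=\{s:x^0(s)>0\},\qquad U_{t+1}=\{s':\ p(s,a,s')>0\text{ for some }(s,a)\in E(U_t)\}.\tag{2}$$

Put $\Delta=(I+L)!\,F^L$. For each $e\in E(U)$ fix a vertex $y$ of $Y(U)$ with $y(e)>0$. By Cramer's rule, applied after adding slack variables, $ky$ is integral for some positive integer $k\le\Delta$. We call $ky$ the *block* of $e$. It is a balanced assignment of $kN_i^0$ processes of each gang $i$.

The *block policy* acts as follows in each slot.

1. Let $U$ be the set of occupied states, and let $M$ be the smallest number of processes in a state of $U$.
2. For every $e\in E(U)$, carry out $\lfloor M/(m\Delta N^0)\rfloor$ disjoint copies of the block of $e$.
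3. Divide the remaining processes into teams with $N_i^0$ members from each gang $i$, and give each team a balanced choice of actions.

Step 2 uses at most $M$ processes in total, so enough are available in each state. It uses the same multiple of $N_i^0$ from every gang, so Step 3 is possible. The policy is therefore feasible and online. Define

$$\lambda=\frac{p_{\min}}{4m\Delta N^0}.$$

**Theorem 1.** *Assume the Non-Blocking Condition.*

*(a) Under every policy and for every $h$, almost surely only states in $U_t$ are occupied in slot $t$, and only pairs in $E(U_t)$ are used.*

*(b) A pair $e$ is explorable if and only if it lies in some $E(U_t)$, and $\tau(e)$ is the first such $t$. Moreover, $\tau<2^n$.*

*(c) Let $h\ge\lambda^{-\tau-1}$ and $\epsilon\in(0,1]$. Outside an event of probability at most*

$$\bigl(n\tau+2m(n+1)\bigr)\exp\bigl(-\epsilon^2\lambda^{\tau+1}h\bigr),$$

*the block policy puts at least $2\lambda^{\tau+1}h$ processes in every explorable pair $e$ in slot $\tau(e)$. Outside the same event, their empirical transition frequencies and mean reward are within $\epsilon$ of the true values.*

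Appendix A proves Theorem 1.

If every pair is explorable and all thresholds are below $2\lambda^{\tau+1}/N^0$, the block policy achieves $T^*=\tau$ with probability tending to one as $h\to\infty$. Knowing the kernel would save no time.

### B. A Dichotomy in Timeline and Magnitude

Fix an action set $A$, the number $L$, and which constraints are inequalities. A *profile* is a map $\gamma:A\to\mathbb Z^L$. A *catalogue* is a finite set $\Gamma$ of profiles, together with an integer $\nu\ge1$ such that any $\nu$ processes with profiles in $\Gamma$ have a balanced choice of actions.

Let $\mathcal W_n(\Gamma)$ be the class of single-gang systems with at most $n$ states in which:

- $f(s,\cdot)\in\Gamma$ for every state $s$;
- $p_{\min}\ge1/4$;
- $x^0(s)\in\{0,\nu\}$ for every $s$.

These systems are non-blocking. They satisfy $\lambda\ge c_\Gamma/n^2$ for a constant $c_\Gamma>0$.

For $\gamma\in\Gamma'\subseteq\Gamma$, say that $\Gamma'$ *supports* $(\gamma,a)$ if there is a vector $y\ge0$ on $\Gamma'\times A$ with $y(\gamma,a)>0$ that is balanced for the coefficients $\gamma'(a')$. The catalogue is *autonomous* if every $(\gamma,a)$ supported by $\Gamma$ is supported by $\{\gamma\}$. This can be checked by linear programming.

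Whittle's constraint has one profile and is autonomous. So are inequality constraints that some action of each profile satisfies strictly, as with positive budgets and a free action. A simple non-autonomous catalogue has two actions, one constraint, a consumer profile $(0,1)$ and a supplier profile $(0,-1)$.

**Theorem 2.** *Fix a catalogue $\Gamma$.*

*(a) If $\Gamma$ is autonomous, every system in $\mathcal W_n(\Gamma)$ has $\tau\le n-1$.*

*(b) Otherwise, for all large $n$ there are an integer*

$$\Pi\ge2^{\,n-O(n\log\log n/\log n)}\tag{3}$$

*and a system in $\mathcal W_n(\Gamma)$, with states $o$ and $\star$, that has the following properties.*

- *Its transition graph is strongly connected. Every pair leads to $o$ with probability at least $1/2$, and $\star$ always leads to $o$.*
- *The earliest slot in which $\star$ can be occupied is $\Pi-1$. In particular, $\tau\ge\Pi-1$.*
- *Under every policy and for every $h$, the expected number of visits to $\star$, summed over all processes and all slots, is at most $2^{-\Pi/2}N$.*

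Appendices B and C prove Theorem 2. For the catalogue $\{(0,0),(0,1),(0,-1)\}$, the system in (b) can be chosen with every pair explorable, as [FMN24] requires.

**Corollary 1.** *In the system of Theorem 2(b), let the reward at $\star$ be Bernoulli with unknown mean $\theta\in\{1/4,3/4\}$, and let all other rewards be zero. For every online policy, every $h$ and every finite number of slots, any guess of $\theta$ is wrong, for one of the two values, with probability at least*

$$\tfrac14\exp\bigl(-2^{-\Pi/2}N\bigr).$$

Appendix D proves Corollary 1.

The Q-factors of [FMN24] accumulate reward until a process enters a reference state. With reference state $o$, the Q-factors at $\star$ equal $\theta$ under every secondary policy, so the corollary applies to them as well.

An estimate of accuracy $1/5$ identifies $\theta$. Hence an error probability of $1/8$ requires $N\ge2^{\Pi/2}\ln2$, and a bound $e^{-CN}$ for large $N$ requires $C\le2^{-\Pi/2}$. Both conclusions hold however long the learner waits. In the other direction, Theorem 1(c) bounds the required population and $1/C$ by $2^{O((\tau+1)\log n)}$. This is $2^{O(2^n\log n)}$ for every catalogue and $2^{O(n\log n)}$ for an autonomous one. These bounds give the table in Section I-B.

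The example relies on regeneration to a state from which the initial configuration cannot be rebuilt. If instead $U_0\subseteq U_1$, as happens when processes may restart from the initial distribution, then the sets in (2) increase and $\tau\le n-1$.

## IV. Finite Time Horizon: A Loss at Every Scale

The state $\star$ of Theorem 2 is visited very rarely. In the next example it can receive half of the population, and it determines the reward.

**Theorem 3.** *For all large $n$ there are an integer $\Pi$ satisfying (3) and two non-blocking single-gang systems with the following properties.*

*(a) Each has at most $n$ states, two actions, deterministic and strongly connected dynamics, and rewards in $\{0,1\}$. Each has $N^0=4n^2$ and one equality constraint, with coefficients in $\{0,1,-2n\}$. The systems differ only in the transitions from one state.*

*(b) In each system and for every $h\ge1$, some policy achieves $\max_tZ_e(t)\ge1/(4n^2)$ for all $e$. Nevertheless, $\tau\ge\Pi-1$.*

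*(c) Let $T=2\Pi$. For every $h\ge1$ and every online policy, in one of the two systems the expected reward in slots $0,\dots,T-1$ is at least $NT/8$ below the offline optimum.*

Appendix E proves Theorem 3.

The benchmark is the true optimum with $N$ processes, not a relaxation. No reward can be earned before slot $\Pi$, so the bound remains valid if the first $\Pi$ slots are excluded from the comparison.

## V. Prescribed Thresholds: The Classical RMAB

We return to the stopping time $T^*$ with arbitrary thresholds. A *classical RMAB* is a single gang with two actions and Whittle's constraint.

**Theorem 4.** *From a two-counter machine one can compute a classical RMAB with deterministic transitions, and rational thresholds, with the following properties.*

*(a) If the machine never halts, then $T^*=\infty$ for every policy and every $h$.*

*(b) If it halts after $\kappa$ steps, then $T^*\ge\kappa$ for every policy and every $h$. For all large $h$, some policy makes $T^*$ finite.*

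Appendix F proves Theorem 4.

It is therefore undecidable whether the exploration phase can end. Among the instances in which it can, the least achievable $T^*$ has no computable bound, since such a bound would also bound $\kappa$. The least suitable $h$ has no computable bound either, since for fixed $h$ the question is one of reachability in a finite graph.

One threshold in this construction can be exceeded only by a very small margin. We make no claim about the version in which a fixed margin is promised.

## VI. Conclusions

For non-blocking systems, a large enough population explores as fast without knowing the kernel as with it. How fast that is, and how large the population must be, depend on the constraints. Autonomous catalogues give linear time and at most a singly exponential population. Every other catalogue has a worst case of $2^{(1+o(1))n}$ slots and a doubly exponential population. A polynomial version of the guarantees in [FMN24] therefore needs further assumptions, and fast mixing of the individual processes is not enough.

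## Appendix A: Proof of Theorem 1

Suppose that all occupied states in slot $t$ lie in $U_t$. The vector of pair counts, divided by $h$, then lies in $Y(U_t)$. So only pairs of $E(U_t)$ are used, and the next states lie in $U_{t+1}$ almost surely. Induction gives (a).

For now, let $\tau(e)$ denote the first $t$ with $e\in E(U_t)$, and let $\tau$ be the largest finite value. The set $U_{t+1}$ is a function of $U_t$, and there are fewer than $2^n$ nonempty sets. Every set in the orbit thus appears before slot $2^n$, so $\tau<2^n$.

Run the block policy. Let $G_t$ be the event that the occupied set in slot $t$ is $U_t$ and each of its states holds at least $\lambda^th$ processes. The event $G_0$ is certain. On $G_t$ with $t\le\tau$,

$$\frac{M}{m\Delta N^0}\ge\frac{4\lambda^{t+1}h}{p_{\min}}\ge1 .$$

Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, every pair in $E(U_t)$ is used by at least $2\lambda^{t+1}h/p_{\min}$ processes.

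Each $s'\in U_{t+1}$ then receives a sum of independent indicators with mean $\mu\ge2\lambda^{t+1}h$. By the Chernoff bound, this sum is below $\mu/2$ with probability at most $e^{-\mu/8}$. Since $\lambda\le1/4$, for $t<\tau$ we get

$$\mathbb P(G_t\setminus G_{t+1})\le n\exp(-\lambda^{t+1}h/4)\le n\exp(-\lambda^{\tau+1}h).$$

So $G_0,\dots,G_\tau$ all hold outside an event of probability $n\tau\exp(-\lambda^{\tau+1}h)$. They imply the counts claimed in (c).

Now condition on the history up to the actions of slot $\tau(e)$, and suppose that at least $2\lambda^{\tau+1}h$ processes use $e$. By Hoeffding's inequality, each of its at most $n+1$ empirical means is off by more than $\epsilon$ with probability at most $2\exp(-4\epsilon^2\lambda^{\tau+1}h)$. A union bound gives (c).

For large $h$ the failure probability is below one. Together with (a), this shows that the present $\tau(e)$ agrees with the definition in Section II-B, which proves (b). ∎

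## Appendix B: A Counter with One Shared Bit

A *gated graph* is a directed graph with out-degrees one or two, three distinguished vertices $o,d,\star$, and a set of other vertices called *gates*. The vertex $o$ has a loop. The only edges out of $d$ and $\star$ go to $o$. Each gate has an edge to $o$ and one other edge, its *forward edge*.

Let $w\in\{0,1\}^{\mathbb Z}$. A *timed walk* starts at $o$ in any slot, possibly negative, and takes one edge per slot. It may take a forward edge in slot $t$ only if $w_t=1$. Let $V_t$ be the set of vertices occupied in slot $t$ by some timed walk. Then $V_{t+1}$ consists of the heads of the edges leaving $V_t$, where forward edges count only if $w_t=1$.

**Lemma 1.** *For all large $n$ there are a gated graph with at most $n-1$ vertices, an integer $\Pi$ satisfying (3), and a $\Pi$-periodic sequence $w$ such that:*

*(a) $d\in V_t$ if and only if $w_t=1$, and $\star\in V_t$ if and only if $t\equiv-1\pmod\Pi$;*

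*(b) every edge lies on a timed walk and every cycle passes through $o$, so the graph is strongly connected;*

*(c) every path from $o$ to $d$ or $\star$ contains a forward edge, and every path from a gate to $d$ has at least $n/2$ edges;*

*(d) the number of non-gate vertices that belong to every $V_t$ tends to infinity with $n$.*

*Proof.* Set

$$b=\Bigl\lfloor\frac{\log_2n}{3}\Bigr\rfloor,\qquad k=\Bigl\lfloor\frac{n-n^{3/4}}{b}\Bigr\rfloor,\qquad B=\Bigl\lfloor\frac{2^b}{128b^2}\Bigr\rfloor,\qquad q=\lceil\log_2b\rceil+1 .$$

*The code.* Consider the words $1^q0v0$ of length $b$ in which $v$ has no $q$ consecutive ones. At most a fraction $b2^{-q}\le1/2$ of all words $v$ is excluded. Among the remaining words, some weight is shared by at least

$$2^{b-q-3}/b\ \ge\ 2^b/(32b^2)\ \ge\ 4B$$

of them. Assign distinct words $c(\sigma)$ of this weight to the symbols $\sigma\in\mathbb Z_B\times\{0,1\}\times\{0,1\}$. The three components of a symbol are its *digit*, *carry* and *mark*.

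The code has the following property.

> **(P)** If a codeword is coordinatewise at most a window of $b$ consecutive bits in a concatenation of codewords, then the window is one of the concatenated words and equals that codeword.

Indeed, the window begins with $q$ ones, and these occur only at the start of a word. Equality follows because the weights are equal.

*The counter.* For $j=uk+i$ with $u\in\mathbb Z$ and $0\le i<k$, define

$$\sigma_j=\Bigl(\bigl\lfloor(u-i)/B^i\bigr\rfloor\bmod B,\ \ \mathbf 1\{B^{i+1}\mid u-i\},\ \ \mathbf 1\{i=0\}\Bigr).$$

This sequence has period $kB^k$. In passing from $\sigma_j$ to $\sigma_{j+k}$, the digit increases by one modulo $B$ if $B^i\mid u+1-i$, and otherwise stays fixed. The divisibility holds exactly when $\sigma_j$ has mark $1$ or $\sigma_{j-1}$ has carry $1$. The new carry is $1$ exactly when the digit increases and becomes $0$. The mark does not change. Hence there is a function $G$ with

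$$\sigma_{j+k+1}=G(\sigma_j,\sigma_{j+1})\qquad(j\in\mathbb Z).\tag{4}$$

Call $(\sigma_j,\sigma_{j+1})$ the *alarm pair* if $\sigma_j$ has carry $1$ and $\sigma_{j+1}$ has mark $1$. This happens exactly when $i=k-1$ and $u\equiv k-1\pmod{B^k}$, which is one residue class of $j$ modulo $kB^k$.

Let $w$ hold $c(\sigma_j)$ in positions $jb,\dots,jb+b-1$, and put $\Pi=bkB^k$. Since $\log_2B=b-O(\log b)$, we have $k\log_2B=n-O(n\log b/b)$. This gives (3).

*The graph.* Start with a delay line $\cdots\to d_1\to d_0=d$. A *test* for a pair of symbols $(\alpha,\beta)$ is a path $g_0\to\cdots\to g_{2b-1}$ of new vertices, followed by an edge to a *destination*. The vertex $g_x$ is a gate exactly when bit $x$ of $c(\alpha)c(\beta)$ is $1$, and its forward edge is the edge along the path. Bits are numbered from $0$.

For each $(\alpha,\beta)$ that occurs as some $(\sigma_j,\sigma_{j+1})$, and each $y$ such that bit $y$ of $c(G(\alpha,\beta))$ is $1$, add a test with destination $d_{(k-1)b+y}$. Add one more test, for the alarm pair, with destination $\star$. Cut the delay line at the largest index used. Finally, give $o$ an edge to the root of a binary tree whose leaves are the first vertices of the tests.

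The delay line has at most $kb\le n-n^{3/4}$ vertices. There are at most $4^b(b+1)\le n^{2/3}(b+1)$ tests, and each contributes at most $2b+1$ vertices, counting the tree. The total is at most $n-1$ for large $n$.

*Verification.* A timed walk can occupy any tree vertex in any slot. A walk at the first vertex of a test for $(\alpha,\beta)$ in slot $t$ can complete the test exactly when

$$c(\alpha)c(\beta)\le(w_t,\dots,w_{t+2b-1}).$$

By (P), this means that $t=jb$ and $(\alpha,\beta)=(\sigma_j,\sigma_{j+1})$ for some $j$. If the destination is $d_{(k-1)b+y}$, the walk reaches $d$ in slot

$$jb+2b+(k-1)b+y=(j+k+1)b+y.$$

By (4), these are precisely the slots in which $w$ equals $1$. Likewise, $\star$ is reached in exactly one residue class of slots modulo $\Pi$. Translate $w$ in time so that this class is $-1$. This proves (a).

Every test can be completed in some slot, and deleting $o$ leaves an acyclic graph. This gives (b). Every test begins with a gate, and the delay line is entered only at indices of at least $(k-1)b\ge n/2$. This gives (c). Finally, the marked symbols run through all $B$ digits, so there are at least $B$ tests. The tree has at least $B-1$ internal vertices, which gives (d). ∎

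## Appendix C: Proof of Theorem 2

In a single gang, a nonzero balanced vector can be rescaled to have mass $N^0$. Hence $(s,a)\in E(U)$ exactly when $s\in U$ and the set of profiles occurring in $U$ supports $(f(s,\cdot),a)$.

*Part (a).* If $\Gamma$ is autonomous, the actions available at $s\in U$ do not depend on $U$. Thus $U_t$ is the set of endpoints of walks of length $t$ from $U_0$ in a fixed directed graph. Every reachable state is reached within $n-1$ steps, and Theorem 1(b) gives $\tau\le n-1$.

*Part (b): the system.* Choose $(\gamma,a^\circ)$ supported by $\Gamma$ but not by $\{\gamma\}$. Adding profiles to $\{\gamma\}$ one at a time gives a set $\Gamma_0\ni\gamma$ and a profile $\rho\notin\Gamma_0$ such that $\Gamma_0\cup\{\rho\}$ supports $(\gamma,a^\circ)$ and $\Gamma_0$ does not.

The states are the vertices of the graph in Lemma 1. Give the gates profile $\gamma$, and give $d$ profile $\rho$. Give the other vertices profiles in $\Gamma_0$, so that each profile of $\Gamma_0\setminus\{\gamma\}$ appears at a vertex lying in every $V_t$. Lemma 1(d) allows this for large $n$.

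In each slot a process moves to $o$ with probability $1/2$. With the remaining probability it moves as follows:

- from a non-gate, along a uniformly chosen outgoing edge, whatever its action;
- from a gate, along the forward edge if its action is $a^\circ$, and to $o$ otherwise.

Let $x^0$ equal $\nu$ on $V_0$ and $0$ elsewhere. The system lies in $\mathcal W_n(\Gamma)$ and has the first property in the theorem.

*The time bound.* Suppose that $U_t=V_t$, and let $s\in U_t$ be a gate. If $d\notin U_t$, all profiles present lie in $\Gamma_0$. If $d\in U_t$, the profiles present are exactly $\Gamma_0\cup\{\rho\}$. So $(s,a^\circ)\in E(U_t)$ if and only if $d\in V_t$, that is, if and only if $w_t=1$. Every state of $U_t$ has some available action, and $o$ has a loop. Hence $U_{t+1}=V_{t+1}$. By induction and Theorem 1, the first slot in which $\star$ can be occupied is $\Pi-1$.

*The number of visits.* The balanced vectors on $(\Gamma_0\cup\{\rho\})\times A$ form a finitely generated cone. Each generator that is positive at $(\gamma,a^\circ)$ puts positive mass on $\rho$. So there is a constant $K$, independent of $n$, such that every vector in the cone satisfies

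$$y(\gamma,a^\circ)\le K\sum_ay(\rho,a).$$

Fix a policy and $h$, and let $u_t$ be the expected number of processes at $d$ in slot $t$. The expected number that take $a^\circ$ at gates in that slot is then at most $Ku_t$.

Consider a process at $d$ in slot $t$. One possibility is that it has never been at $o$. Otherwise, by Lemma 1(c), it took $a^\circ$ at a gate in some slot $t-j$ with $j\ge n/2$, and has avoided $o$ since. Given any history, a process avoids $o$ for the next $j$ transitions with probability at most $2^{-j}$. Therefore

$$u_t\le2^{-t}N+K\sum_{n/2\le j\le t}2^{-j}u_{t-j}.$$

We claim that $u_t\le2N(2/3)^t$. If this holds at all earlier times, the right side is at most

$$N(2/3)^t\bigl(1+8K(3/4)^{n/2}\bigr),$$

which proves the claim for large $n$.

A process at $\star$ in slot $t\ge\Pi-1\ge n$ was at $o$ in one of the preceding $n$ slots, by Lemma 1(b). After its last visit to $o$ it took $a^\circ$ at a gate. Distinct visits to $\star$ correspond to distinct such actions, because $\star$ leads to $o$. The expected total number of visits is thus at most

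$$K\sum_{t\ge\Pi-1-n}u_t\le6KN(2/3)^{\Pi-1-n}\le2^{-\Pi/2}N$$

for large $n$, since $\log_2(3/2)>1/2$. ∎

For the catalogue $\{(0,0),(0,1),(0,-1)\}$, give the gates profile $(0,1)$, give $d$ profile $(0,-1)$, and give all other vertices profile $(0,0)$. By Lemma 1(b), every pair other than $(d,1)$ is explorable. The pair $(d,1)$ is used whenever a gate uses action $1$, so it is explorable too.

## Appendix D: Proof of Corollary 1

Let $P$ and $Q$ be the laws of the observed history for $\theta=1/4$ and $\theta=3/4$. Only the rewards at $\star$ have different conditional laws. Each has relative entropy $\frac12\ln3<1$. The chain rule and Theorem 2(b) give

$$\mathrm{KL}(P\|Q)\le2^{-\Pi/2}N.$$

The Bretagnolle–Huber inequality [LS20, Theorem 14.2] states that $P(\mathcal E)+Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $\mathcal E$. Apply it to the event that the guess is $3/4$. ∎

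## Appendix E: Proof of Theorem 3

*The systems.* Add a state $z$ to the graph of Lemma 1. At a vertex with two outgoing edges, the two actions select the two edges. Action $1$ selects the forward edge at a gate. At a vertex with one outgoing edge both actions take it, except at $\star$.

In system $\theta\in\{0,1\}$, action $\theta$ at $\star$ leads to $z$ and the other action leads to $o$. At $z$, action $1$ stays and action $0$ leads to $o$. The reward is $1$ at $z$ and $0$ elsewhere.

Set $f(s,1)=1$ at gates, $f(d,1)=-2n$, and $f=0$ for all other pairs. Action $0$ is always free, so the systems are non-blocking.

For every $t\in\mathbb Z$ with $w_t=1$, fix a timed walk that leaves $o$ and reaches $d$ in slot $t$ without returning to $o$ on the way. It leaves $o$ no earlier than slot $t-n+2$ and is back in slot $t+1$. Form $n$ *squads* of $2nh$ processes each. In the *reference schedule*, squad $t\bmod n$ performs this walk, and squads wait at $o$ between walks. The walks assigned to a squad do not overlap.

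Initially each squad is at its scheduled position for slot $0$. A further $2n^2h$ processes, the *convoy*, start at $o$. Thus $N=4n^2h$, and (a) holds.

*Feasible motions.* Let the squads follow the reference schedule, and let the convoy follow any timed walk from $o$. If $w_t=0$, no forward edge is taken in slot $t$. If $w_t=1$, forward edges are taken by $2nhc$ processes for some integer $c\le2n$, and a squad is at $d$. Giving action $1$ to exactly $ch$ processes at $d$ satisfies the constraint.

By Lemma 1(b) and periodicity, the convoy can traverse all edges in turn, and it can also visit $z$. In this way it can use every pair other than $(d,1)$. That pair is used by at least $h$ processes whenever a forward edge is taken. This proves the first claim in (b).

Under any policy, all processes are in $V_t\cup\{z\}$ in slot $t$. This follows by induction: a forward edge can be taken only when $d$ is occupied, and then $w_t=1$. So $\star$ is occupied only in slots congruent to $-1$ modulo $\Pi$, which completes (b).

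*The loss.* Let $M$ be the largest number of processes that can be at $\star$ in slot $\Pi-1$. It is the same in both systems, and the convoy shows that $M\ge N/2$. Only processes that take action $\theta$ at $\star$ in that slot earn reward before slot $2\Pi$, and each can earn $\Pi$. The offline optimum is therefore $M\Pi$.

Under an online policy, let $M_a$ processes take action $a$ at $\star$ in slot $\Pi-1$. No earlier observation depends on $\theta$, so $(M_0,M_1)$ has the same law in both systems. Since $M_0+M_1\le M$, we have $\mathbb EM_\theta\le M/2$ for some $\theta$. In that system the loss is at least $M\Pi/2\ge N\Pi/4=NT/8$. ∎

## Appendix F: Proof of Theorem 4

Notation in this appendix is local. We use Minsky's theorem [Min67]: it is undecidable whether a two-counter machine started with empty counters halts. Let the halting instruction jump to itself.

### A. A monotone recursion

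Encode a configuration by one indicator bit per instruction, the two counters, and a coordinate equal to $1$. The next configuration is computed by a circuit with binary gates $+$, $-$ and $\min$. Indeed, $\min\{c,1\}$ tests a counter $c$, and $\min$ multiplies bits. The new bits and counters are sums and differences of such products and the old counters.

Insert copy gates $\min\{v,v\}$ to make the circuit layered. Identify its output layer with its input layer, and start all other layers at zero. Updating all $D$ gates simultaneously gives integer vectors $v_t$, with $v_0\in\{0,1\}^D$. Gates map zeros to zeros. So the input layer holds the successive configurations at multiples of the depth, and vanishes at other times. Let gate $1$ be the halting bit of that layer.

Replace gate $i$ by two nonnegative coordinates $(x_i^+,x_i^-)$, initially $(v_0(i),0)$. If its inputs are $j$ and $k$, update them by the following rule.

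| Gate | New value of $4(x_i^+,x_i^-)$ |
|---|---|
| sum | $(x_j^++x_k^+,\ \ x_j^-+x_k^-)$ |
| difference | $(x_j^++x_k^-,\ \ x_j^-+x_k^+)$ |
| minimum | $(\min\{x_j^++x_k^-,\,x_k^++x_j^-\},\ \ x_j^-+x_k^-)$ |

Write $x_t\in\mathbb R^{2D}$ for the resulting vector. By induction, $x_t(i^+)-x_t(i^-)=4^{-t}v_t(i)$. The recursion has the form

$$x_{t+1}=\min\{P_0x_t,\ P_1x_t\},$$

where $P_0$ and $P_1$ are nonnegative, have entries in $\frac14\mathbb Z$, and have row sums $1/2$. In particular, $0\le x_t\le2^{-t}$.

Put $g_t=x_t(1^+)-x_t(1^-)\in[0,1]$. If the machine never halts, every $g_t$ is zero. If it halts after $\kappa$ steps, then $g_t=0$ for $t<\kappa$ and $g_t>0$ for some $t\ge1$.

### B. A linear system that tolerates errors

Consider variables $\xi_t,\mu_t,\varphi_t^0,\varphi_t^1\in[0,1]^{2D}$, where $\xi_0=x_0$ and $\mu_0$ is the unit vector at $1^-$. For $t\ge1$ impose

$$\xi_t\le P_0\xi_{t-1},\qquad\xi_t\le P_1\xi_{t-1},\qquad\mu_{t-1}\le\varphi_t^0+\varphi_t^1,\qquad P_0^\top\varphi_t^0+P_1^\top\varphi_t^1\le\mu_t.\tag{5}$$

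Define $J_t=\xi_t(1^+)-\langle\mu_t,x_0\rangle$.

**Lemma 2.** *Let $T\ge1$ and $\eta\ge0$.*

*(a) If every inequality in (5) holds up to an additive error $\eta$ for $t\le T$, then $J_T\le g_T+8D\eta$.*

*(b) There is an exact solution for $t\le T$, with entries in $4^{-T}\mathbb Z$, such that $J_T=g_T$ and $J_t\ge-1$ for all $t\le T$.*

*Proof.* Since the row sums are $1/2$, induction gives $\xi_t\le x_t+2\eta$. With $s=T-t$, the last two inequalities of (5) give

$$\langle\mu_t,x_s\rangle\ \ge\ \langle\varphi_t^0,P_0x_s\rangle+\langle\varphi_t^1,P_1x_s\rangle-\eta\|x_s\|_1\ \ge\ \langle\mu_{t-1},x_{s+1}\rangle-\eta\bigl(\|x_s\|_1+\|x_{s+1}\|_1\bigr).$$

Summing over $t$ and using $\|x_s\|_1\le2D\,2^{-s}$, we obtain $\langle\mu_T,x_0\rangle\ge x_T(1^-)-6D\eta$. Hence $J_T\le g_T+(2+6D)\eta$, which proves (a).

For (b), take $\xi_t=x_t$. For each coordinate $i$, choose $c\in\{0,1\}$ with $(P_cx_s)(i)=x_{s+1}(i)$, and set $\varphi_t^c(i)=\mu_{t-1}(i)$ and $\varphi_t^{1-c}(i)=0$. Define $\mu_t$ by equality in (5). The displayed inequalities become equalities with $\eta=0$, so $J_T=g_T$. Also $\|\mu_t\|_1=2^{-t}$, so all entries lie in $[0,1]$ and $J_t\ge-1$. ∎

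Add a scalar variable $\omega_t\in[0,1]$ and the inequality

$$K\omega_t\le1+J_t,\tag{6}$$

where the integer $K$ is fixed below. A *literal* is a scalar variable $z$ or its complement $1-z$. Multiply (5) by $4$, move all variables to the left, and replace each $-z$ by $(1-z)-1$. Every scalar inequality in (5) and (6) then takes the form

$$\ell_1+\dots+\ell_r\le c,\tag{7}$$

with literals $\ell_k$, repetitions allowed, and an integer $c\ge0$. The literal $1-\omega_t$ does not occur.

Let $R\ge2$ be an integer that bounds, in every such inequality, both $c$ and the number of literals other than $\omega_t$. It can be chosen independently of $K$. Set $K=(8D+1)(R+1)$.

### C. The bandit

Processes are organized in *groups* of $uh$ members, where $u$ is fixed below. We call $uh$ processes one *unit*. Exactly $R$ units must be active in each slot. A pool of $R$ units starts in an absorbing state $\bot$. Any choice that activates at most $R$ units outside the pool can thus be completed to a feasible action.

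The state of a group member records its group, its position in a *round* of fixed length $p\ge2$, and finitely many bits. A round consists of slots of two kinds.

- In a *choice slot* for a group, each member records its action as a bit.
- A *check with bound $c$* lists some distinct groups, each with a condition on its bits. It also lists $R-c$ *padding groups*, used in no other check of the round, whose condition always holds. A listed process that meets its condition and is passive moves to $\bot$.

Actions have no other effect. Round $t$ has three stages.

1. Each scalar variable has a group, and that group has a choice slot. Its members also keep their bit from the previous round. The initial bits are given by $\xi_0$ and $\mu_0$, and are $0$ for the other variables. A member *satisfies* the literal $z$ or $1-z$ if its bit for the relevant round is $1$ or $0$, respectively.
2. Each inequality (7) has $r$ private *helper groups*. For each $k$, helper group $k$ has a choice slot. A check with bound $1$ follows, listing the processes that satisfy $\ell_k$ and the members of helper group $k$ with bit $0$. A final check with bound $c$ lists the members with bit $1$ of all $r$ helper groups.
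3. Let $G$ be the number of groups other than that of $\omega$, including helper and padding groups. Each of them has a choice slot for an *exit bit*. In the group of $\omega$, the exit bit is the bit chosen in Stage 1.

At the end of the round, processes with exit bit $1$ move to a state $\star$, and from there to $\bot$. The others begin the next round.

We must also make the remaining pairs explorable. Keep only the states that a single process can reach from the first states of the groups. Call them the *core*, and let $m_0$ be the number of core pairs. Put $u=m_0+G+1$.

For each core pair add $h$ *scouts*, which start at a first state from which that pair is reachable. Scouts are not counted as group members. Each group starts at the head of a private corridor of $W$ states, where $W>m_0$ and $W\equiv1\pmod p$. Both actions advance along the corridor, which leads to the first state of the group.

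The threshold of the pair $(\star,0)$ is $(G+1/K)u/N^0$, which corresponds to $G+1/K$ units. Every other threshold is $1/(2N^0)$. This defines a classical RMAB with deterministic transitions.

### D. The threshold at $\star$ requires $g_T>0$

Scouts reach $\star$ only in slots congruent to $0$ modulo $p$, and they total less than one unit. Group members reach it only in slots congruent to $1$. So only group members can exceed the threshold.

Fix a feasible trajectory and a round $T\ge1$. Call the group members that reach $\star$ at the end of round $T$ *finishers*. Let $\delta$ be the number of units of non-finishers in the $G$ groups other than that of $\omega$. For $1\le t\le T$, give each variable the value equal to the number of units of finishers in its group that chose bit $1$ in round $t$. The finishers then total $G-\delta+\omega_T$ units.

Consider an inequality (7) in a round $t\le T$, and let $\hat\ell_k$ be the number of units of finishers that satisfy $\ell_k$. In each of its $r+1$ checks, all finishers that meet a listed condition are active, so they total at most $R$ units. Add these $r+1$ bounds. Each finisher in a helper or padding group of this inequality is counted exactly once. Hence

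$$\sum_k\hat\ell_k+\bigl(r+r(R-1)+(R-c)-\delta\bigr)\le(r+1)R,$$

that is, $\sum_k\hat\ell_k\le c+\delta$.

For the literal $\omega_t$ we have $\hat\ell_k=\ell_k$. For every other literal, including those of round $0$, we have $\ell_k\le\hat\ell_k+\delta$. Therefore (5) and (6) hold up to the error $\eta=(R+1)\delta$. Lemma 2(a) gives

$$K\omega_T\le1+g_T+(8D+1)\eta=1+g_T+K\delta.$$

The finishers thus total at most $G+(1+g_T)/K$ units. They can exceed the threshold only if $g_T>0$. This proves (a) and the bound $T^*\ge\kappa$ in (b).

### E. If $g_T>0$, all thresholds can be exceeded

First let $h$ be a multiple of $K4^T$. During the first $W$ slots, the scouts follow shortest paths to their pairs and use them. Meanwhile $h$ members of each group are active and the others are passive. This activates at most $(m_0+G+1)h$ processes, which is one unit, and the pool supplies the rest. Every core or corridor pair is used by at least $h$ processes in some slot. Afterwards the scouts stay passive.

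In rounds $1,\dots,T$, choose the fractions of ones in the variable groups according to Lemma 2(b). Take $\omega_t=0$ for $t<T$ and $\omega_T=(1+g_T)/K$, so that (6) holds in every round. In helper group $k$, give bit $1$ to a fraction $\ell_k$. Every check then requires at most $R$ active units, so no group member is lost.

Let all $G$ groups exit in round $T$, and let every process at $\star$ be passive. This puts $G+(1+g_T)/K$ units in the pair $(\star,0)$.

For general $h$, write $h=h_1+h_2$, where $K4^T$ divides $h_1$ and $0\le h_2<K4^T$. Run the policy above on a copy of scale $h_1$, and any feasible policy on the remaining copy of scale $h_2$. As $h\to\infty$ we have $h_1/h\to1$. Since $g_T>0$, every threshold is exceeded for all large $h$. ∎
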